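\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Settling limits of sampled-data linear fractional-order systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bernstein enclosures recently proposed by Sopasakis enforce continuous-time state constraints on sampled-data Caputo systems with arbitrarily little conservatism. We ask how strong a terminal constraint this method, or any other, can enforce. For orders $0<\alpha<1$, we study the radius of the smallest ball about the origin in which a zero-order-hold input can keep the state at all times after $N$ samples. We prove a lower bound for every linear system, as a function of $N$ and of the admissible transient peak. The bound is attained, up to a factor depending on the system and the initial state, if the system is stabilizable, the sampling period is non-pathological, and the admissible peak is a sufficiently large multiple of the initial norm. Under these assumptions and with unrestricted peaks, the radius has exact order $N^{-\alpha}$, $N^{-1-\alpha}$, $N^{-3\alpha}$ or $N^{-3-3\alpha}$, according to the position of the nonzero initial state relative to two subspaces. From a forced equilibrium, the optimal order requires a transient that is exponentially large in $N$.
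\end{abstract}

\noindent\textbf{Keywords:} Sampled-data control, Fractional-order systems, Terminal constraints, Performance limitations

\section{Introduction}

\subsection{Motivation \& background}

Fractional-order models describe processes whose past fades according to a power law \citep{Monje2010}. Under digital control their inputs are piecewise constant, while their state constraints must hold at all times. Sopasakis~\cite{Sopasakis2026} recently made such constraints tractable for the Caputo system $\mathrm D^\alpha x=Ax+Bu$. He encloses the smooth and nonsmooth parts of the inter-sample response using Bernstein polynomials, and proves that the conservatism vanishes as the sampling intervals are subdivided. Under a Slater condition, the approximate feasible sets converge to the exact one. He names model predictive control as a next step.

Once the conservatism has been removed, the remaining limit is the exact feasible set itself. This matters for predictive control, which commonly relies on a terminal condition that keeps the state near the origin after the horizon \citep{SopPatSar}. For integer-order systems the strongest such condition is available: a controllable system with $n$ states and non-pathological sampling can be brought to rest in $n$ samples, with no inter-sample ripple \citep{KHN,Urikura}.

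For fractional-order systems, several obstructions are known. L\"u and Zuazua~\cite{LuZuazua} showed that they cannot be brought to rest by an input that is eventually switched off. Obstructions to reaching the origin in infinite dimensions are given in \citep{Pandolfi,Terminal2026}. Shen and Lam~\cite{ShenLam} excluded finite-time stable equilibria. Cong et al.~\cite{CongTuanTrinh} proved that a nontrivial solution of a Caputo equation with a Lipschitz vector field vanishing at the origin cannot be $O(t^{-\beta})$ for any $\beta>\alpha$. Methods that bound the effect of truncated memory are available for discrete-time models \citep{SopSar2017,Zhang2026}.

These results do not cover inputs that act forever and are not generated by a Lipschitz state feedback. Such inputs can bring the fractional integrator exactly to rest if there is no hold. With a hold, they can still make its state vanish at all positive sampling instants (Section~\ref{sec:examples}). For this system, an obstruction appears only when the hold is combined with inter-sample constraints, which is the setting of \citep{Sopasakis2026}. To our knowledge, its size has not been determined.

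In this paper we study the infimum $R_N(x_0,M)$ of the radii of the balls about the origin in which the state can be kept from the $N$th sample on, when states and inputs may peak at $M\|x_0\|$. Let $\V=\operatorname{im}B$, and let $\E=\{x:Ax\in\V\}$ be the space of forced equilibria. With $d$ denoting distance, define
\begin{equation}\label{eq:rate}
\varrho_N(x_0,M)=\frac{d(x_0,\V+\E)}{N^{\alpha}}+\frac{d(x_0,\E)}{N^{1+\alpha}}
+\frac{d(x_0,\V)}{T^{\alpha}}+\frac{\|x_0\|}{T^{1+\alpha}},
\qquad T=N\min\{N,\log M\}^2 .
\end{equation}
For $0<\alpha<1$ and $M\geq3$, we prove that $R_N\geq c\varrho_N$ for every linear system (Theorem~\ref{thm:lower}). We prove that $R_N\leq C\varrho_N$ for stabilizable systems with non-pathological sampling and $M$ above a constant (Theorem~\ref{thm:upper}). The constants do not depend on $N$ or $M$, and for $M=\infty$ they do not depend on $x_0$ either. Thus peaking can stretch the effective horizon $T$ from $N$ to $N^3$, but no further, and it has no effect on the first two terms.

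Our approach is to test the dynamics against functions supported within one sampling interval, which eliminates the held input and exposes the memory of the transient. A second ingredient is the estimate $\sup_{t\leq Nh}\|x(t)\|\leq e^{CN}\sup_{t\geq Nh}\|x(t)\|$, valid for all inputs held with period $h$ (Theorem~\ref{thm:past}). Its proof is related in spirit to Laplace-transform obstructions to control to rest \citep{IvanovPandolfi} and to quantitative unique continuation for nonlocal equations \citep{RulandSalo}. The matching trajectories are superpositions of delayed responses. This is the idea of input shaping \citep{SingerSeering}, used here to cancel a power-law tail instead of an oscillation.

\subsection{Notation and preliminaries}

Vector norms are Euclidean, powers are principal, and $\one$ is the unit step. The letters $C$ and $c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $(\alpha,A,B,h)$.

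Signals are extended by zero to $t<0$. On distributions supported in $[0,\infty)$, the Riemann--Liouville operator $\partial^\gamma$ is convolution with $t_+^{-\gamma-1}/\Gamma(-\gamma)$. It commutes with delays, and $\partial^\gamma\partial^{\gamma'}=\partial^{\gamma+\gamma'}$ \citep{SKM}. For $\gamma,t>0$ and $0<\theta<1$, let
\[
\kappa_\gamma(t)=\Gamma(\gamma)t^{-\gamma}=\int_0^\infty e^{-\sigma t}\sigma^{\gamma-1}\dd\sigma,
\qquad
W^\theta f(t)=\frac{\theta}{\Gamma(1-\theta)}\int_0^\infty\frac{f(t)-f(t+\xi)}{\xi^{1+\theta}}\dd\xi ,
\]
and let $W^0$ be the identity. The Marchaud derivative $W^\theta$ multiplies $e^{-\sigma t}$ by $\sigma^\theta$. This fact, and splitting the integral at $\xi=1$, give
\begin{equation}\label{eq:marchaud}
W^\theta\kappa_\gamma=\kappa_{\gamma+\theta},\qquad
\|W^\theta f(t)\|\leq 2\sup_{[t,\infty)}\|f\|+2\sup_{[t,\infty)}\|f'\|.
\end{equation}

We use two standard consequences of the two-constants theorem \citep{Ransford}.
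\begin{itemize}
\item[(F1)] If $f$ is analytic on $|z|\leq R$, $|f|\leq b$ there, and $|f|\leq a$ on $[-R,R]$ with $0<a\leq b$, then $|f(z)|\leq a(b/a)^{2|z|/R}$. Indeed, in either half-disc the arc has harmonic measure $\frac2\pi|\arg\frac{R+z}{R-z}|\leq2|z|/R$.
\item[(F2)] Let $\Omega\subseteq\C$ be a domain containing a closed disc $D$ and a compact set $K$. There are $\theta\in(0,1)$ and a compact set $K'\subset\Omega$ such that $\max_K\|f\|\leq(\max_D\|f\|)^\theta(\max_{K'}\|f\|)^{1-\theta}$ for all analytic $f:\Omega\to\C^n$.
\end{itemize}
The classical polynomial inequalities used below can be found in \citep{BorweinErdelyi}.

\section{Fractional-order systems}

Let $0<\alpha<1$, $A\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $h>0$. We consider the Caputo system
\begin{equation}\label{eq:system}
\mathrm D^\alpha x(t)=Ax(t)+Bu(t),\qquad u(t)=u_k\ \text{ for } t\in[kh,(k+1)h).
\end{equation}
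Rescaling time replaces $(A,B)$ by $(h^\alpha A,h^\alpha B)$, so we take $h=1$ in all proofs. A \emph{trajectory} is a solution on $[0,\infty)$ with an input of this form. It is given by
\begin{equation}\label{eq:solution}
x(t)=E_\alpha(At^\alpha)x_0+\int_0^t\Phi(t-\tau)Bu(\tau)\dd\tau,
\qquad \Phi(t)=t^{\alpha-1}E_{\alpha,\alpha}(At^\alpha),
\end{equation}
where $E_\alpha$ and $E_{\alpha,\alpha}$ are Mittag-Leffler functions \citep{Monje2010,Sopasakis2026}. Both $\|E_\alpha(At^\alpha)\|$ and $\int_0^t\|\Phi\|$ are at most $Ce^{Ct}$. Equivalently, $x$ is continuous on $[0,\infty)$ and
\begin{equation}\label{eq:distribution}
\partial^\alpha(x-x_0\one)=Ax+Bu .
\end{equation}
If the input is bounded, the Laplace transform $X$ of $x$ satisfies
\begin{equation}\label{eq:laplace}
s(s^\alpha I-A)X(s)=s^\alpha x_0+BV(e^{-s}),\qquad V(z)=(1-z)\sum_{k\geq0}u_kz^k .
\end{equation}
This holds for large $\Re s$, and for all $\Re s>0$ if $x$ is bounded.

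Our goal is to estimate, for $x_0\neq0$, integers $N\geq1$ and $M\in[3,\infty]$, the \emph{settling radius}
\begin{equation}\label{eq:radius}
R_N(x_0,M)=\inf\Big\{\sup_{t\geq Nh}\|x(t)\| \;:\; x(0)=x_0,\ \ \sup_{t\geq0}\|x(t)\|\leq M\|x_0\|,\ \ \sup_k\|u_k\|\leq M\|x_0\|\Big\}.
\end{equation}
The infimum is over trajectories, $\inf\emptyset=\infty$, and $M=\infty$ means that no bounds are imposed. The inputs after time $Nh$ are free. A lower bound on $R_N$ therefore applies to every terminal controller and every method of handling the constraints.

\section{Lower bounds}

Throughout this section we fix a trajectory and an integer $N\geq1$. We write $x=x^-+x^+$, where $x^-$ is the restriction of $x$ to $[0,N]$, extended by zero, and we set
\[
S=\max_{0\leq t\leq N}\|x(t)\|,\qquad \delta=\sup_{t\geq N}\|x(t)\| .
\]
We may assume that $\delta<\infty$. Let $P$ be the orthogonal projector onto $\V^\perp$.

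\subsection{Memory of the transient}

Fix a smooth function $\psi\geq0$ with compact support in $(0,1)$ and unit integral. The functions $\psi_\gamma=\partial^\gamma\psi$ are smooth and vanish for $t\leq0$. Moreover,
\begin{equation}\label{eq:psi}
\psi_\gamma(t)=\frac1{\Gamma(-\gamma)}\int_0^1\psi(\tau)(t-\tau)^{-\gamma-1}\dd\tau\qquad(t\geq1),
\end{equation}
so $\psi_\gamma$ is integrable for $\gamma\geq0$. For $\gamma>0$, define the \emph{memory functions}
\[
w_\gamma=\psi_\gamma*(x^--x_0\one).
\]
They satisfy $w_\gamma'=w_{\gamma+1}$. By the reflection formula for $\Gamma$, for $t\geq N+1$,
\begin{equation}\label{eq:memory}
w_\gamma(t)=-\frac{\sin\pi\gamma}{\pi}\int_0^1\psi(\tau)\Big[\kappa_\gamma(t-\tau)x_0+\int_0^N\kappa_{\gamma+1}(t-\tau-\xi)x(\xi)\dd\xi\Big]\dd\tau .
\end{equation}

\begin{lemma}[Small state implies small memory]\label{lem:memory}
For $j=0,1,2$, real $t\geq N+1$ and integer $l\geq N+1$,
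\[
\|Pw_{j+\alpha}(t)\|\leq C\delta,\qquad \|w_{1+\alpha}(l)\|\leq C\delta .
\]
\end{lemma}

\begin{proof}
Convolve \eqref{eq:distribution} with $\psi_\gamma$, where $\gamma\geq0$ is fixed. Since $\psi_\gamma$ and $\psi_{\gamma+\alpha}$ are integrable, the terms containing $x^+$ are $O(\delta)$ uniformly in time. Hence
\begin{equation}\label{eq:master}
w_{\gamma+\alpha}=A(\psi_\gamma*x^-)+B(\psi_\gamma*u)+O(\delta).
\end{equation}
For $\gamma=j$, the function $\psi_j$ is supported in $(0,1)$, so $\psi_j*x^-$ vanishes on $[N+1,\infty)$. The first claim follows from $PB=0$. For the second, the hold gives $(\psi_1*u)(l)=u_{l-1}\int_0^1\psi'=0$.
\end{proof}

The first two terms of \eqref{eq:rate} follow without any information on the size of the transient.

\begin{proposition}[Non-equilibrium initial states]\label{prop:noneq}
We have $d(x_0,\E)\leq CN^{1+\alpha}\delta$ and $d(x_0,\V+\E)\leq CN^\alpha\delta$.
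\end{proposition}

\begin{proof}
Let $\gamma\in\{\alpha,1+\alpha\}$. By \eqref{eq:marchaud} and \eqref{eq:memory},
\[
w_{\gamma+\alpha}=2\cos(\pi\alpha)\,W^\alpha w_\gamma\quad\text{on }[N+1,\infty).
\]
Lemma~\ref{lem:memory} bounds both $Pw_\gamma$ and its derivative, so \eqref{eq:marchaud} gives $\|Pw_{\gamma+\alpha}\|\leq C\delta$ on this interval. Substitute $\psi_\gamma*x^-=w_\gamma+\psi_{\gamma-1}x_0$ into \eqref{eq:master} and apply $P$. This yields
\begin{equation}\label{eq:noneq}
\|PAw_\gamma(N+1)+\psi_{\gamma-1}(N+1)PAx_0\|\leq C\delta .
\end{equation}
By \eqref{eq:psi}, $|\psi_{\gamma-1}(N+1)|\geq cN^{-\gamma}$.

For $\gamma=1+\alpha$, the first term in \eqref{eq:noneq} is $O(\delta)$ by Lemma~\ref{lem:memory}. Thus $\|PAx_0\|\leq CN^{1+\alpha}\delta$. Since $\ker PA=\E$, this proves the first claim.

For $\gamma=\alpha$, apply the orthogonal projector $P_2$ onto $(\V+A\V)^\perp$. We have $P_2PA=P_2A=P_2AP$, so the first term is again $O(\delta)$. Thus $\|P_2Ax_0\|\leq CN^\alpha\delta$, and $\ker P_2A=\V+\E$.
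\end{proof}

\subsection{Extrapolation of the memory}

The leading term of \eqref{eq:memory} as $t\to\infty$ involves only $x_0$. The transient can mask this term for a while, and we now bound how long it can do so. We need to extrapolate a polynomial from the reciprocals of integers. The next proof combines the discretization argument of Ehlich and Zeller~\cite{EhlichZeller} with the damping familiar from incomplete polynomials \citep{BorweinErdelyi}.

\begin{lemma}[Discrete extrapolation]\label{lem:markov}
Let $q\geq1$ and $L\geq16q$ be integers. Every real polynomial $p$ of degree at most $q$ satisfies
\[
|p(0)|\leq2\max\{|p(L/l)|: l\in\mathbb N,\ L\leq l\leq256Lq^2\}.
\]
\end{lemma}

\begin{proof}
Assume $p\neq0$. Let $\tilde p(y)=(1-y)^qp(y)$ and $\mu=\max_{[0,1]}|\tilde p|$. On $[0,\frac12]$ we have $|p|\leq2^q\mu$. Chebyshev's growth inequality then gives $|p|\leq(3+\sqrt8)^q2^q\mu\leq12^q\mu$ on $[0,1]$. Hence $|\tilde p|<\mu$ on $[\frac{15}{16},1]$, and the maximum is attained at some $y^*=\sin^2\phi^*<\frac{15}{16}$, with $\phi^*\in[0,\frac\pi2)$.

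The function $\tilde p(\sin^2\phi)$ is a trigonometric polynomial of degree at most $4q$. By Bernstein's inequality, its modulus is at least $\mu/2$ for $|\phi-\phi^*|\leq1/(8q)$. Put $\phi(t)=\arcsin\sqrt{L/t}$. For $t\geq16L/15$,
\[
|\phi'(t)|=\frac{\tan\phi(t)}{2t}\leq\frac2L\leq\frac1{8q}.
\]
If $y^*\geq1/(256q^2)$, take $l=\lceil L/y^*\rceil$. Otherwise take $l=256Lq^2$, so that $0\leq\phi^*\leq\phi(l)\leq1/(8q)$. In both cases $|\phi(l)-\phi^*|\leq1/(8q)$. Therefore $|p(0)|\leq\mu\leq2|\tilde p(L/l)|\leq2|p(L/l)|$.
\end{proof}

\begin{proposition}[Effect of a bounded transient]\label{prop:peak}
For every integer $q\geq1$, with $\bar L=4096(N+q)q^2$,
\begin{equation}\label{eq:peak}
d(x_0,\V)\leq C\big(\bar L^{\alpha}\delta+4^{-q}S\big),\qquad
\|x_0\|\leq C\big(\bar L^{1+\alpha}\delta+4^{-q}S\big).
\end{equation}
\end{proposition}

\begin{proof}
Let $L=16(N+q)$ and $\beta\in\{\alpha,1+\alpha\}$. For $0<y\leq1$, define $g(y)=t^\beta w_\beta(t)$, where $t=L/y$. By \eqref{eq:memory},
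\[
g(y)=\frac{-1}{\Gamma(1-\beta)}\int_0^1\psi(\tau)\Big[\Big(1-\frac{\tau y}L\Big)^{-\beta}x_0
+\frac{\beta y}L\int_0^N\Big(1-\frac{(\tau+\xi)y}L\Big)^{-\beta-1}x(\xi)\dd\xi\Big]\dd\tau .
\]
For $|y|\leq4$ we have $|(\tau+\xi)y/L|\leq\frac14$. Thus $g$ extends analytically to this disc, where $\|g\|\leq CS$, and $g(0)=-x_0/\Gamma(1-\beta)$. By Cauchy's estimates, its Taylor polynomial $g_q$ of degree $q$ differs from it by at most $C4^{-q}S$ on $[0,1]$.

Let $l\in[L,\bar L]$ be an integer. Lemma~\ref{lem:memory} gives $\|Pg(L/l)\|\leq C\bar L^\alpha\delta$ if $\beta=\alpha$, and $\|g(L/l)\|\leq C\bar L^{1+\alpha}\delta$ if $\beta=1+\alpha$. Apply Lemma~\ref{lem:markov} to the components of $Pg_q$ in the first case and of $g_q$ in the second.
\end{proof}

\subsection{Arbitrarily large transients}

Proposition~\ref{prop:peak} leaves open the possibility of making $\delta$ arbitrarily small by increasing $S$. The hold rules this out. The reason is that $V(e^{-s})$ in \eqref{eq:laplace} is $2\pi\ii$-periodic, whereas $s^\alpha$ has a branch point at $0$ and none at $2\pi\ii$.

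\begin{theorem}[The future bounds the past]\label{thm:past}
For every system \eqref{eq:system} with $0<\alpha<1$, there is $C$ such that all trajectories and all integers $N\geq1$ satisfy
\[
\max_{0\leq t\leq Nh}\|x(t)\|\leq e^{CN}\sup_{t\geq Nh}\|x(t)\| .
\]
\end{theorem}

\begin{proof}
We may assume that $S=1$, that $\delta\leq1$, and that every $u_k$ is orthogonal to $\ker B$. Convolving \eqref{eq:distribution} with $\psi$ and evaluating at $k+1$ gives $\|Bu_k\|\leq C$. Hence $\|u_k\|\leq C$, and \eqref{eq:laplace} holds for $\Re s>0$.

Call an analytic function \emph{tame} if it is bounded by $e^{CN}$ on each compact subset of its domain. Call a quantity \emph{small} on a set if it is bounded there by $e^{CN}\delta^\theta$. In both definitions, $C$ and $\theta>0$ may depend on the system and the set, but not on $N$ or the trajectory. By (F2), a tame function that is small on a fixed disc is small on every compact subset of its domain.

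Let $X^\pm$ be the Laplace transforms of $x^\pm$, and define
\[
a(s)=sX^-(s)-x_0,\qquad F(s)=s^\alpha a(s)-A\big(a(s)+x_0\big).
\]
Since $\|X^-(s)\|\leq Ne^{N|s|}$, the function $a$ is entire and tame. Since $\|X^+(s)\|\leq\delta/\Re s$, equation \eqref{eq:laplace} shows that
\begin{equation}\label{eq:FV}
F(s)-BV(e^{-s})=-s(s^\alpha I-A)X^+(s)
\end{equation}
is small on compact subsets of $\Re s>0$. By periodicity, so is $F(s)-F(s+2\pi\ii)$.

On the half-plane $\Re\zeta<\log2\pi$, consider
\[
f(\zeta)=e^{\alpha\zeta}a(e^\zeta)-A\big(a(e^\zeta)+x_0\big)-F(e^\zeta+2\pi\ii).
\]
The point $e^\zeta+2\pi\ii$ lies in the upper half-plane, so $f$ is analytic and tame. For $|\zeta|\leq\frac12$ it equals $F(e^\zeta)-F(e^\zeta+2\pi\ii)$, which is small. Thus $f$ is small on every compact subset of its domain. Now
\[
f(\zeta+2\pi\ii)-f(\zeta)=(e^{2\pi\ii\alpha}-1)e^{\alpha\zeta}a(e^\zeta),
\]
and $e^{2\pi\ii\alpha}\neq1$. It follows that $a$ is small near $s=1$, and hence on every compact set.

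In particular, $x_0=-a(0)$ is small, and $F$ is small near $s=1$. By \eqref{eq:FV}, $BV$ is small near $z=1/e$. It is tame on the unit disc, so it is small on $|z|\leq\frac12$. Cauchy's estimate for $BV(z)/(1-z)$ gives
\[
\|Bu_k\|\leq2^{k+1}\max_{|z|=1/2}\|BV(z)\|,
\]
so $\max_{k<N}\|Bu_k\|$ is small. Finally, \eqref{eq:solution} gives $1=S\leq e^{CN}\delta^\theta$, that is, $\delta\geq e^{-CN/\theta}$.
\end{proof}

\begin{theorem}[Lower bound on the settling radius]\label{thm:lower}
For every system \eqref{eq:system} with $0<\alpha<1$ and every $x_0\neq0$, there is $c>0$ such that
\[
R_N(x_0,M)\geq c\,\varrho_N(x_0,M)\qquad\text{for all } N\geq1,\ M\in[3,\infty].
\]
The bound holds even if the only constraint imposed is $\|x(t)\|\leq M\|x_0\|$ on $[0,Nh]$. For $M=\infty$, the constant $c$ can be chosen independently of $x_0$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:noneq} bounds the first two terms of \eqref{eq:rate} by $C\delta$.

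By Theorem~\ref{thm:past}, $S\leq e^{C_1N}\delta$ for a constant $C_1$. Take $q=\lceil C_1N\rceil$ in \eqref{eq:peak}. Then $4^{-q}S\leq\delta$ and $\bar L\leq CN^3$, so
\[
d(x_0,\V)\leq CN^{3\alpha}\delta,\qquad\|x_0\|\leq CN^{3+3\alpha}\delta .
\]
This proves the theorem for $\log M\geq N$, with a constant independent of $x_0$.

If $\log M<N$, take $q=\lceil\log M\rceil+q_0$, so that $4^{-q}S\leq4^{-q_0}\|x_0\|$. Choose the integer $q_0$, depending on $x_0$, so that $C4^{-q_0}\|x_0\|$ is at most half of each nonzero left-hand side in \eqref{eq:peak}. This term can then be absorbed. Since $\bar L$ is at most $N\log^2M$ times a constant depending on $q_0$, the result follows.
\end{proof}

\begin{remark}[Finite horizons and nonlinear dynamics]\label{rem:finite}
Proposition~\ref{prop:peak} uses \eqref{eq:master} only for $\gamma\in\{0,1\}$ and $N+1\leq t\leq\bar L$. All kernels are causal, so $\delta$ may be replaced there by $\max_{[N,\bar L]}\|x\|$. For the same range of $\gamma$ and $t$, the estimate is unchanged if $Ax$ is replaced by a continuous function $f(t,x)$ with $\|f(t,x)\|\leq C\|x\|$.

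Now fix a bounded set $\mathcal X$ and $x_0\neq0$, and take $q$ to be a large constant. We obtain $c>0$ and an integer $\ell$, both independent of $N$, such that
\[
x([0,Nh])\subseteq\mathcal X\quad\Longrightarrow\quad\max_{Nh\leq t\leq\ell Nh}\|x(t)\|\geq cN^{-\beta}.
\]
Here $\beta=1+\alpha$ if $x_0\in\V$, and $\beta=\alpha$ otherwise. For bounded state constraints, the obstruction is therefore already present in the finite-horizon feasible sets of \citep{Sopasakis2026}, and it persists for these nonlinear systems.
\end{remark}

\section{Attaining the bounds}

Define the finite set
\[
\Sigma=\{0\}\cup\{s\in\C:\Re s\geq0,\ s^\alpha\text{ is an eigenvalue of }A\},
\]
and write $\Sigma^\alpha=\{s^\alpha:s\in\Sigma\}$. We use the fractional counterparts of the usual conditions for sampled-data stabilization \citep{KHN}.

\begin{assumption}\label{ass}
(i) Stabilizability: $\operatorname{rank}[\,s^\alpha I-A\ \ B\,]=n$ for all $s\in\Sigma$. (ii) Non-pathological sampling: the map $s\mapsto e^{-sh}$ is injective on $\Sigma$.
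\end{assumption}

Condition (ii) holds for all sufficiently small $h$. If all eigenvalues of $A$ have negative real part, both conditions hold for every $B$ and $h$.

\subsection{A decaying trajectory}

We first construct a trajectory that does not depend on $N$ and describe its tail, including the inter-sample ripple. The construction uses the function $((1-e^{-s})/s)^\alpha$, which is the Laplace transform of a fractional B-spline \citep{UnserBlu}.

\begin{lemma}[Tail expansion]\label{lem:base}
Suppose Assumption~\ref{ass} holds and $h=1$. Given $x_0$, let $\beta=1+\alpha$ if $x_0\in\V$, and $\beta=\alpha$ otherwise. There are $\sigma_0\in(0,1)$ and a trajectory $\bar x$ from $x_0$, with bounded input, such that
\begin{equation}\label{eq:tail}
\bar x(t)=\sum_{\gamma}a_\gamma(t)\int_0^{\sigma_0}e^{-\sigma t}\sigma^{\gamma-1}\dd\sigma+O(e^{-\sigma_0t}),\qquad t>0 .
\end{equation}
Here $\gamma$ ranges over a countable subset of $[\beta,\infty)$, the functions $a_\gamma$ are $1$-periodic, and
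\[
\sum_\gamma\|a_\gamma\|_\infty(2\sigma_0)^\gamma<\infty .
\]
In particular, $\bar x$ is bounded and $\bar x(t)=O(t^{-\beta})$. The implied constants may depend on $x_0$.
\end{lemma}

\begin{proof}
\emph{The input.} If $x_0=Bu_*$, set $\Xi(\lambda)=0$ and $\Upsilon(\lambda)=-\lambda u_*$. Otherwise, use (i) and pole placement to choose a real $K$ such that $A+BK$ has no eigenvalue in $\Sigma^\alpha$, and set
\[
\Xi(\lambda)=\lambda(\lambda I-A-BK)^{-1}x_0,\qquad\Upsilon=K\Xi .
\]
In both cases $\Xi$ and $\Upsilon$ are real rational functions that vanish at $0$, have no pole in $\Sigma^\alpha$, and satisfy $(\lambda I-A)\Xi=\lambda x_0+B\Upsilon$.

Fix an integer $\nu$ with $(\nu-n)\alpha\geq2$. Choose a vector polynomial $\Pi$ such that $\Pi-\Upsilon$ vanishes to order at least $\nu$ on $\Sigma^\alpha$. Choose a scalar polynomial $r$ such that, for
\[
\omega(s)=r(e^{-s})(1-e^{-s})^\alpha/s^\alpha,
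\]
the function $\omega-1$ vanishes to order at least $\nu$ on $\Sigma$. The latter is a Hermite interpolation problem at the points $e^{-s}$, $s\in\Sigma$. By (ii), these points are distinct, and $(1-e^{-s})^\alpha/s^\alpha$ is analytic and nonzero near each $s\in\Sigma$ (after continuation at $0$). By conjugate symmetry, $\Pi$ and $r$ can be taken real.

Define the input through \eqref{eq:laplace} by
\[
V(z)=\Pi\big((1-z)^\alpha r(z)\big).
\]
Since $\Pi(0)=0$, the function $V(z)/(1-z)$ is a finite sum of polynomial multiples of $(1-z)^{j\alpha-1}$ with $j\geq1$. Its Taylor coefficients are therefore bounded.

\emph{The transform.} By \eqref{eq:laplace}, the Laplace transform of the resulting trajectory $\bar x$ satisfies
\begin{align}
sX(s)&=x_0+(s^\alpha I-A)^{-1}\big(Ax_0+BV(e^{-s})\big)\label{eq:Xa}\\
&=\Xi(s^\alpha)+(s^\alpha I-A)^{-1}B\big[\Pi(s^\alpha\omega(s))-\Upsilon(s^\alpha)\big].\label{eq:Xb}
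\end{align}
By \eqref{eq:Xa}, $X$ is meromorphic, with finitely many poles, off the cuts $2\pi\ii k+(-\infty,0]$, $k\in\mathbb Z$. The poles of the resolvent have order at most $n$, so \eqref{eq:Xb} shows that the singularities in $\Sigma\setminus\{0\}$ are removable. Hence, for small $\sigma_0$, there is no pole with $\Re s\geq-2\sigma_0$.

We claim that, after decreasing $\sigma_0$, on the slit disc $|s|\leq2\sigma_0$ we have
\begin{equation}\label{eq:branch}
X(2\pi\ii k+s)=H_k(s)+\sum_{\gamma\geq\beta}b_{k,\gamma}s^{\gamma-1},\qquad
\sum_\gamma\|b_{k,\gamma}\|(2\sigma_0)^\gamma=O\big((1+|k|)^{-1-\alpha}\big).
\end{equation}
Here $H_k$ is analytic on the full disc and $\gamma\in\mathbb Z+\alpha\mathbb Z$.

For $k\neq0$, put $s_k=2\pi\ii k+s$. By (ii), $2\pi\ii k\notin\Sigma$. Thus $s_k^{-1}(s_k^\alpha I-A)^{-1}$ is analytic in $s$ and $O(|k|^{-1-\alpha})$ on a disc independent of $k$. Also, $V(e^{-s})=\Pi(s^\alpha\omega(s))$ is a convergent power series in $s$ and $s^\alpha$ in which every exponent of $s$ is at least $\alpha$. So \eqref{eq:Xa} gives \eqref{eq:branch} with $\gamma\geq1+\alpha$.

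For $k=0$ we use \eqref{eq:Xb}. The bracket equals
\[
\big[\Pi(s^\alpha\omega(s))-\Pi(s^\alpha)\big]+(\Pi-\Upsilon)(s^\alpha),
\]
which is a convergent series in $s$ and $s^\alpha$ with exponents at least $\nu\alpha$. Since $\lambda^n(\lambda I-A)^{-1}$ is analytic at $0$, the second term of \eqref{eq:Xb} has exponents at least $(\nu-n)\alpha\geq2$. The first term has exponents at least $\alpha$ and is zero if $x_0\in\V$. This proves the claim.

\emph{Inversion.} By \eqref{eq:Xa}, $X(s)-x_0/(s+1)=O(|s|^{-1-\alpha})$ as $|s|\to\infty$ in $\Re s\geq-\sigma_0$. The inversion integral for $\bar x(t)-e^{-t}x_0$ therefore converges absolutely, and its contour can be moved to $\Re s=-\sigma_0$, with a loop around each cut. The vertical parts contribute $O(e^{-\sigma_0t})$. Integrating \eqref{eq:branch} around the loops gives \eqref{eq:tail} with
\[
a_\gamma(t)=\frac{\sin\pi\gamma}{\pi}\sum_{k\in\mathbb Z}b_{k,\gamma}e^{2\pi\ii kt}.
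\]
Finally, each integral in \eqref{eq:tail} is at most $\sigma_0^{\gamma-\beta}\kappa_\beta(t)$, so $\bar x(t)=O(t^{-\beta})$.
\end{proof}

\subsection{Cancellation of the tail}

Because the $a_\gamma$ are periodic, integer delays of $\bar x$ change only the integrals in \eqref{eq:tail}. We first choose a combination of delays that suppresses the leading power.

\begin{lemma}[Shaping weights]\label{lem:weights}
Let $0<\beta<2$. There is $C=C(\beta)$ such that, for all integers $q\geq1$ and $N\geq Cq$, there are real weights $c_k$, indexed by the integers $0\leq k\leq N/20$, with
\[
\sum_kc_k=1,\qquad\sum_k|c_k|\leq e^{Cq},\qquad
\Big|\sum_kc_k(t-k)^{-\beta}\Big|\leq\frac8{(Nq^2)^{\beta}}\quad(t\geq N/2).
\]
\end{lemma}

\begin{proof}
The Jackson kernel defines a polynomial $p(y)=\sum_jp_jy^j$ of degree $2q-2$ through
\[
p(\sin^2\phi)=\Big(\frac{\sin q\phi}{q\sin\phi}\Big)^4 .
\]
We have $p(0)=1$ and $0\leq p(y)\leq\min\{1,(q^2y)^{-2}\}$ on $(0,1]$. Hence $y^\beta p(y)\leq q^{-2\beta}$ there. Since $|p|\leq1$ on $[0,1]$, its coefficients satisfy $|p_j|\leq e^{Cq}$.

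Let $f_y(\xi)=(1-\xi y)^{-\beta}=\sum_jb_j\xi^jy^j$, where $b_0=1$ and $b_j\geq\beta/j$ for $j\geq1$. For $f$ analytic on $|\xi|\leq\frac1{10}$, define $\Lambda f=\sum_jp_jf^{(j)}(0)/(b_j\,j!)$. Then
\begin{equation}\label{eq:Lambda}
\Lambda1=1,\qquad\Lambda f_y=p(y),\qquad|\Lambda f|\leq e^{C_1q}\max_{|\xi|=1/10}|f(\xi)| .
\end{equation}

We replace $\Lambda$ by point evaluations. Choose an integer $J\leq Cq$ with $3e^{C_1q}2^{-J}\leq q^{-4}$, and assume $N\geq20J$. For $i=0,\ldots,J$, let
\[
k_i=i\lfloor N/(20J)\rfloor,\qquad\xi_i=2k_i/N .
\]
The nodes $\xi_i$ lie in $[0,\frac1{10}]$ and have spacing at least $1/(20J)$. Let $\ell_i$ be their Lagrange polynomials. Set $c_{k_i}=\Lambda\ell_i$, and set all other weights to zero. The weights sum to $\Lambda1=1$. On $|\xi|=\frac1{10}$,
\[
\sum_i|\ell_i(\xi)|\leq\sum_i\frac{(4J)^J}{i!\,(J-i)!}\leq(8e)^J,
\]
and \eqref{eq:Lambda}, applied to $\sum_i\operatorname{sign}(c_{k_i})\ell_i$, gives $\sum_k|c_k|\leq e^{Cq}$.

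Let $0\leq y\leq1$. On $|\zeta|=\frac12$ we have $|f_y(\zeta)|\leq4$. For $|\xi|=\frac1{10}$, Hermite's remainder formula gives
\[
\Big|f_y(\xi)-\sum_if_y(\xi_i)\ell_i(\xi)\Big|
=\Big|\frac1{2\pi}\oint_{|\zeta|=1/2}\prod_i\frac{\xi-\xi_i}{\zeta-\xi_i}\,\frac{f_y(\zeta)}{\zeta-\xi}\,\dd\zeta\Big|\leq3\cdot2^{-J}.
\]
By \eqref{eq:Lambda}, $|\sum_ic_{k_i}f_y(\xi_i)-p(y)|\leq q^{-4}$. For $y=N/(2t)$ we have $(t-k_i)^{-\beta}=(2y/N)^\beta f_y(\xi_i)$. The sum in the statement is therefore bounded by $(2y/N)^\beta(p(y)+q^{-4})\leq8(Nq^2)^{-\beta}$.
\end{proof}

The same weights suppress all the other terms of \eqref{eq:tail}.

\begin{lemma}[Higher-order terms]\label{lem:higher}
Let $0<\beta<2$ and $0<\sigma_0<1$. There is $C=C(\beta,\sigma_0)$ such that, if $N\geq Cq$, the weights of Lemma~\ref{lem:weights} satisfy
\begin{equation}\label{eq:higher}
\Big|\sum_kc_k\int_0^{\sigma_0}e^{-\sigma(t-k)}\sigma^{\gamma-1}\dd\sigma\Big|\leq\frac{C(2\sigma_0)^\gamma}{(Nq^2)^\beta}
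\qquad\text{for all }\gamma\geq\beta,\ t\geq N .
\end{equation}
\end{lemma}

\begin{proof}
Put $\epsilon=(Nq^2)^{-\beta}$, $\eta=\sigma_0/e$ and $Q_\gamma(t)=\sum_kc_k\kappa_\gamma(t-k)$. Let $t\geq N$. On the disc $|z-t|\leq N/2$, the function $Q_\beta$ is analytic and bounded by $\Gamma(\beta)(4/N)^\beta\sum_k|c_k|\leq e^{Cq}\epsilon$. On the real diameter it is bounded by $C\epsilon$. If $N/q$ is large enough, (F1) gives
\[
|Q_\beta(z)|\leq C\epsilon\,e^{Cq|z-t|/N}\leq C\epsilon\,e^{\eta|z-t|}.
\]
For $1\leq j\leq\eta N/2$, Cauchy's estimate on the circle of radius $j/\eta$ yields
\[
|Q_{\beta+j}(t)|=|Q_\beta^{(j)}(t)|\leq C\epsilon\,j!\,(e\eta/j)^j\leq C\epsilon\sigma_0^j .
\]
The final bound also holds for $j=0$.

Suppose first that $\gamma\leq\eta N/4$. Write $\gamma=\beta+j+\theta$ with $j\geq0$ an integer and $0\leq\theta<1$. For large $N$ we have $j+1\leq\eta N/2$. Since $Q_\gamma=W^\theta Q_{\beta+j}$, \eqref{eq:marchaud} gives $|Q_\gamma(t)|\leq C\epsilon\sigma_0^\gamma$. The sum in \eqref{eq:higher} differs from $Q_\gamma(t)$ by at most
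\[
e^{Cq}\int_{\sigma_0}^\infty e^{-\sigma N/2}\sigma^{\gamma-1}\dd\sigma\leq C\sigma_0^\gamma\,e^{Cq-\sigma_0N/4},
\]
because $\sigma^\gamma e^{-\sigma N/4}$ decreases on $[\sigma_0,\infty)$.

If instead $\gamma>\eta N/4$, the left-hand side of \eqref{eq:higher} is at most
\[
e^{Cq}\sigma_0^\gamma/\beta\leq(2\sigma_0)^\gamma e^{Cq}2^{-\eta N/4}/\beta .
\]
For large $N/q$, each of the last two bounds is at most $C(2\sigma_0)^\gamma e^{-cN}$. Since $\epsilon\geq N^{-6}$, this proves \eqref{eq:higher}.
\end{proof}

\begin{theorem}[Sharpness]\label{thm:upper}
Suppose $0<\alpha<1$ and Assumption~\ref{ass} holds. There are $C$ and $M_0\geq3$, depending only on $(\alpha,A,B,h)$, such that
\[
R_N(x_0,M)\leq C\varrho_N(x_0,M)\qquad\text{for all }x_0\neq0,\ N\geq1,\ M\in[M_0,\infty].
\]
\end{theorem}

\begin{proof}
Choose a basis of $\V\cap\E$ and extend it to a basis of $\V$ and to a basis of $\E$. Their union is a basis of $\V+\E$, which we extend to a basis of $\R^n$. For each basis vector $v$, take $\bar x$ and $\beta$ from Lemma~\ref{lem:base}. Then $\sup_{t\geq N}\|\bar x(t)\|\leq CN^{-\beta}$.

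For $v\in\E$ we improve this to $CT^{-\beta}$. Let $q=\lfloor c_*\min\{N,\log M\}\rfloor$, where $c_*>0$ is a sufficiently small constant. If $q=0$, then $T\leq N/c_*^2$ and $\bar x$ already suffices.

Suppose $q\geq1$. There is an input $u_{\rm e}$ with $Av+Bu_{\rm e}=0$. Let $\bar x_k(t)=v$ for $0\leq t<k$, with input $u_{\rm e}$, and let $\bar x_k(t)=\bar x(t-k)$ for $t\geq k$, with the delayed input. Both sides of \eqref{eq:distribution} for $\bar x_k$ are delays of those for $\bar x$, so $\bar x_k$ is a trajectory from $v$. Since the weights of Lemma~\ref{lem:weights} sum to one, so is
\[
x=\sum_kc_k\bar x_k .
\]
Its state and input are bounded by $Ce^{Cq}\leq C\sqrt M$ if $c_*$ is small. For $t\geq N$, the expansion \eqref{eq:tail}, the periodicity of $a_\gamma$ and Lemma~\ref{lem:higher} give
\[
\|x(t)\|\leq\frac{C}{(Nq^2)^{\beta}}\sum_\gamma\|a_\gamma\|_\infty(2\sigma_0)^\gamma+Ce^{Cq-\sigma_0N/2}\leq CT^{-\beta}.
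\]

Now expand $x_0$ in the basis and superpose the trajectories. Each of $\V$, $\E$ and $\V+\E$ is spanned by basis vectors. The coordinate along a basis vector outside such a subspace is therefore bounded by $C$ times the distance of $x_0$ to that subspace. Up to constants, the contributions are as follows.
\[
\begin{array}{l|cccc}
\text{basis vector}& v\notin\V+\E & v\in\V\setminus\E & v\in\E\setminus\V & v\in\V\cap\E\\\hline
\text{bound on the coordinate} & d(x_0,\V+\E) & d(x_0,\E) & d(x_0,\V) & \|x_0\|\\
\text{bound for }t\geq N & N^{-\alpha} & N^{-1-\alpha} & T^{-\alpha} & T^{-1-\alpha}
\end{array}
\]
Their sum is at most $C\varrho_N(x_0,M)$. The state and the input are bounded by $C\sqrt M\|x_0\|$, which is at most $M\|x_0\|$ for $M\geq M_0$.
\end{proof}

\begin{remark}[Exponential peaking]
Let $x_0\in\E\setminus\{0\}$, with $\beta$ as in Lemma~\ref{lem:base}. Under Assumption~\ref{ass}, Theorem~\ref{thm:upper} provides trajectories with $\delta=O(N^{-3\beta})$. By Theorem~\ref{thm:lower}, any such family has $S\geq e^{cN}$ for some $c>0$ and all large $N$. Since $\dim\E\geq\operatorname{rank}B$, the exponential order in Theorem~\ref{thm:past} is sharp whenever Assumption~\ref{ass} holds and $B\neq0$.
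\end{remark}

\begin{remark}[Bernstein enclosures]
Let $M<\infty$. Suppose the constraint sets of \citep{Sopasakis2026} contain the balls of radius $M\|x_0\|$ in their interiors. On a finite window $[Nh,N'h]$, add a polyhedral constraint whose set contains a ball about the origin of radius larger than $R_N(x_0,M)$. Some trajectory from $x_0$ satisfies all these constraints strictly. By \citep[Theorem~1]{Sopasakis2026} and its analogue for the first interval, it also satisfies the Bernstein-tightened constraints once the subdivision is fine enough. Under Assumption~\ref{ass} and for $M\geq M_0$, that method therefore reaches the order \eqref{eq:rate} on every finite window. By Theorem~\ref{thm:lower}, no method can guarantee a better order for all $t\geq Nh$.
\end{remark}

\section{Examples}\label{sec:examples}

Under Assumption~\ref{ass}, Theorems~\ref{thm:lower} and~\ref{thm:upper} give $R_N\asymp N^{-\chi}$ for each fixed $x_0\neq0$, with the exponents $\chi$ of Table~\ref{tab}. Here $\asymp$ denotes equality up to constant factors. The shortest horizon compatible with a terminal radius $\epsilon\to0$ is then of order $\epsilon^{-1/\chi}$.

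\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
Position of $x_0\neq0$ & Fixed $M\in[M_0,\infty)$ & $M=\infty$\\
\hline
outside $\V+\E$ & $\alpha$ & $\alpha$\\
in $\V+\E$, outside $\V\cup\E$ & $\alpha$ & $\min\{3\alpha,1+\alpha\}$\\
in $\E\setminus\V$ & $\alpha$ & $3\alpha$\\
in $\V\setminus\E$ & $1+\alpha$ & $1+\alpha$\\
in $\V\cap\E$ & $1+\alpha$ & $3+3\alpha$\\
\hline
\end{tabular}
\caption{The exact exponent $\chi$ in $R_N\asymp N^{-\chi}$ under Assumption~\ref{ass}.}
\label{tab}
\end{table}

\subsection{The fractional integrator}

Consider $\mathrm D^\alpha x=u$ with $h=1$ and $x_0=1$. Without a hold, the bounded continuous input
\[
u(t)=-\frac{t^{1-\alpha}-(t-1)_+^{1-\alpha}}{\Gamma(2-\alpha)}
\]
produces $x(t)=(1-t)_+$, which is at rest after one period. With a hold, $u_k$ enters $x(k+1)$ with coefficient $1/\Gamma(1+\alpha)$. We can therefore arrange recursively that $x(k)=0$ for all $k\geq1$.

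When the hold is combined with a continuous-time constraint, the radius is positive. Here $\V=\E=\R$ and Assumption~\ref{ass} holds, so
\[
R_N(1,M)\asymp\big(N\min\{N,\log M\}^2\big)^{-1-\alpha},\qquad M\geq M_0 .
\]
Even with unlimited inputs, imposing the terminal constraint between samples raises the required horizon from one sample to order $\epsilon^{-1/(3+3\alpha)}$.

\subsection{The benchmark systems}

The planar system of \citep[Section~4.1]{Sopasakis2026} has
\[
A=\begin{bmatrix}0&1\\-2&-0.4\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.
\]
The eigenvalues of $A$ are $-0.2\pm1.4\ii$, so Assumption~\ref{ass} holds. The spaces $\E$ and $\V$ are the first and second coordinate axes. Uniformly in $x_0=(\xi_1,\xi_2)\neq0$,
\[
R_N(x_0,\infty)\asymp|\xi_1|N^{-3\alpha}+|\xi_2|N^{-1-\alpha}.
\]
For a generic initial state, the dominant coordinate changes at $\alpha=\frac12$. Take $\alpha=0.75$, as in the optimal control experiments of \citep{Sopasakis2026}, and $\xi_1\neq0$. With the box constraints used there, the horizon must be at least of order $\epsilon^{-4/3}$. Without them, the exact order is $\epsilon^{-4/7}$ if $\xi_2\neq0$, and $\epsilon^{-4/9}$ if $\xi_2=0$.

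For the tridiagonal single-input systems of \citep[Section~4.2]{Sopasakis2026}, $A$ is negative definite and $\V+\E$ is spanned by $B$ and $A^{-1}B$. For $n\geq3$, almost every initial state has $R_N(x_0,\infty)\asymp N^{-\alpha}$. From such a state, no held input improves on the order of decay of the free response.

\section{Conclusions}

We bounded from below the radius of the terminal ball that can be enforced in continuous time on any sampled-data linear Caputo system of order $0<\alpha<1$. The bound is sharp up to constants for stabilizable systems with non-pathological sampling and a sufficiently large admissible peak. It concerns the exact constraints, so tighter enclosures cannot overcome it. For a fixed peak, the radius has order $N^{-\alpha}$ or $N^{-1-\alpha}$. From a forced equilibrium, exponentially large transients triple these exponents, and the hold prevents any further gain.

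We have not computed the constants, and the trajectories that attain the tripled exponents are too large for practical use. The sharp constants, their behavior as $\alpha\to1$, and the corresponding limits for output constraints remain to be determined.

\end{document}
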